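# Sparse Fourier Approximation Without Failure in $k^{3/2}$ Time

Claude

*Autonomous unpublished manuscript*

### Instance Optimal Las Vegas Guarantees from Nearly Linearly Many Samples

**Abstract** We study sparse Fourier algorithms that are never allowed to fail. Given sampling access to a trigonometric polynomial $f$ of degree $N$, such an algorithm must return a $k$-term representation meeting an instance optimal $\ell_2/\ell_1$ error bound, up to an additive term $\eta\|\hat f\|_2$. To our knowledge, all earlier algorithms of this kind need time at least quadratic in $k$. We give a deterministic algorithm with runtime $k^{3/2}\log^{O(1)}(N/\eta)$. We then give a Las Vegas algorithm with the same expected runtime that always uses only $k\log^{O(1)}(N/\eta)$ nonadaptive samples. It needs no information about the decay or size of $\hat f$.

Both algorithms work in exact arithmetic and use a sampling design that is fixed once for all inputs. A random design is valid with high probability, but we cannot verify validity efficiently. We also show that a failure-free algorithm for discrete signals that samples along short, nearly disjoint arithmetic progressions needs $\Omega(\sqrt k)$ of them. This matches our construction up to logarithmic factors.

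**Keywords** Sparse Fourier Transform · Las Vegas Algorithms · Instance Optimality · Compressed Sensing

## 1 Introduction

Monte Carlo algorithms find a nearly best $k$-term Fourier approximation of a trigonometric polynomial of degree $N$ in $k\log^{O(1)}N$ time [6, 10]. Their occasional failures go unnoticed, which is a drawback when they are called repeatedly inside a larger computation. Iwen's deterministic algorithm [12] never fails, but its runtime and its number of samples are both quadratic in $k$.

Segal and Iwen [18] proposed a compromise. They run a Monte Carlo algorithm and check its answer on a set of samples with the Restricted Isometry Property (RIP). This restores a nearly linear number of samples, but leaves two defects that they point out. First, the check evaluates a $k$-term polynomial at about $k$ unstructured points, so it still takes quadratic time. Second, the check must be told how large an error is acceptable. Their guarantee therefore holds only over a class of compressible functions with known parameters, and is not instance optimal.

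Later deterministic Fourier algorithms are also quadratic [13, 15]. So is HHS pursuit [7], which achieves an $\ell_2/\ell_1$ bound from specially designed measurements. Subquadratic algorithms are known for the weaker $\ell_1/\ell_1$ bound, with designed measurements [5] or Walsh–Hadamard samples [4]. Simply accelerating the check looks difficult: a truly subquadratic method for arbitrary frequencies and points would refute the Orthogonal Vectors hypothesis [3].

In this paper we remove the second defect and reduce the exponent in the first from $2$ to $3/2$. There are three ingredients.

1. About $\sqrt k$ random arithmetic progressions, each of length about $k$, separate the frequencies of all signals at once. Only about $\sqrt k$ frequencies suffer much interference, and their total effect is small in $\ell_2$.
2. A random subset of about $k$ points of these progressions satisfies a one-sided RIP. A sparse polynomial can be evaluated on this subset in about $k^{3/2}$ operations.
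3. Samples on a random two-dimensional progression certify that the Fourier tail of $f$ is large enough to excuse the observed residual. This replaces prior knowledge of the tail.

The guess-and-check framework is that of [18]. The filtering and location steps are standard [6, 10], and the iteration in Section 3 follows sparse matching pursuit [1]. Lund and Potukuchi [14] obtained a related square-root bound for randomly punctured codes. Subsampling of restricted eigenvalue inequalities appears in [17], and we use a theorem of Haviv and Regev [11] for it. Our fourth moment computation uses the $U^2$ identity [8]. Our lower bound is in the spirit of the column sparsity bounds in [16].

Section 2 fixes notation and describes the basic subroutine. Section 3 contains the deterministic algorithm and the lower bound. Section 4 contains the Las Vegas algorithm, our main result. Section 5 lists what remains open.

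## 2 Preliminaries

Fix a prime $n$ with $2N<n\le 4N$. We evaluate $f$ only at the points $2\pi s/n$, so we regard it as a function on $\mathbb Z_n$. Write $e(\alpha)=e^{2\pi i\alpha}$, and for $v\in\mathbb C^n$ put
$$f_v(s)=\sum_{\omega\in\mathbb Z_n}v_\omega\, e(\omega s/n).$$
The input is $f=f_x$, where $x$ is $\hat f$ padded with zeros. Our results hold for every $x\in\mathbb C^n$. We assume that $n$ exceeds an absolute constant.

The vector $v_{[j]}$ keeps $j$ largest entries of $v$, and $v_{-j}=v-v_{[j]}$. The restriction of $v$ to a set $T$ is $v_T$. For a multiset $S\subset\mathbb Z_n$, $\|g\|_S^2$ is the mean of $|g|^2$ over $S$. The distance from $\alpha$ to the nearest integer is $|\alpha|_{\mathbb T}$. Exact arithmetic, comparisons, rounding and elementary functions have unit cost.

Fix $k\ge1$, $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. Let $K=\lceil k/\epsilon^2\rceil$, and assume $K\le n$. The notation $\tilde O$ hides powers of $\log(n/\eta)$. Our goal is a $k$-sparse $\mathbf R$ with
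$$\|x-\mathbf R\|_2\le\|x_{-k}\|_2+\frac{\epsilon}{\sqrt k}\,\|x_{-K}\|_1+\eta\|x\|_2. \tag{1}$$

The two closest earlier results are the following. We quote them only for comparison.

**Theorem 1 (Iwen [12]).** *An explicit deterministic algorithm returns a $2k$-sparse $\mathbf R$ with $\|x-\mathbf R\|_2\le\|x_{-k}\|_2+\epsilon\|x_{-k/\epsilon}\|_1/\sqrt k$, using $O(\epsilon^{-2}k^2\log^4N)$ time and samples.*

**Theorem 2 (Segal, Iwen [18]).** *Suppose a partial Fourier RIP matrix is given, together with $b$ and $\rho>1$ such that the $j$-th largest entry of $x$ has modulus at most $bj^{-\rho}$. A Las Vegas algorithm then achieves error $O_\rho(bk^{1/2-\rho}+\eta)$ from $O(k\log^4N)$ samples, in expected time $k^2$ up to logarithmic factors.*

**Table 1** Costs for fixed $\epsilon$, omitting logarithmic factors. The last three rows assume a valid fixed design.

| Result | Can fail | Instance optimal | Runtime | Samples |
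|---|---|---|---|---|
| Monte Carlo [6, 10] | yes | yes | $k$ | $k$ |
| Theorem 1 | no | yes | $k^2$ | $k^2$ |
| Theorem 2 | no | no | $k^2$ expected | $k$ |
| Theorem 3 (new) | no | yes | $k^{3/2}$ | $k^{3/2}$ |
| Theorem 7 (new) | no | yes | $k^{3/2}$ expected | $k$ |

### 2.1 Two Standard Facts

If $z$ is $j$-sparse, then $f_z$ can be evaluated on a progression $\theta+a\sigma$, $0\le a<\ell$, in $O((j+\ell)\log^2(j+\ell))$ operations [2]. Indeed, these values are the Taylor coefficients of the rational function $\sum_\omega z_\omega e(\omega\theta/n)/(1-e(\omega\sigma/n)X)$.

**Lemma 1** *Let $x,u\in\mathbb C^n$ and $q\in\{1,2\}$. Let $T$ be the union of the supports of $x_{[j]}$ and $u_{[j]}$. Then*
$$\|x-u_{[j]}\|_q\le\|x_{-j}\|_q+2\|(u-x)_T\|_q .$$

*Proof:* Let $u'$ equal $u$ on $T$ and $x$ elsewhere. Among $j$-sparse vectors supported in $T$, the vector $u_{[j]}$ is closest to $u'$. Hence
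$$\|x-u_{[j]}\|_q\le\|x-u'\|_q+\|u'-x_{[j]}\|_q\le2\|x-u'\|_q+\|x_{-j}\|_q.\qquad□$$

### 2.2 The Sweep Subroutine

The subroutine has an integer parameter $B\ge8$ and a parameter $\delta\in(0,1/2)$. Put $r=\lceil\log_2(1/\delta)\rceil$ and $Q=16rB$. Let $w$ be the distribution of a sum of $r$ independent uniform elements of $\{0,\dots,B-1\}$. It is supported in $[0,rB)$ and bounded by $1/B$. Its transform $\hat w(\alpha)=\sum_aw(a)e(a\alpha)$ satisfies
$$|\hat w|\le1,\qquad |\hat w(\alpha)|\le\delta\ \text{ if }|\alpha|_{\mathbb T}\ge\tfrac1B,\qquad|\hat w(\alpha)|\ge\tfrac12\ \text{ if }|\alpha|_{\mathbb T}\le\tfrac1Q .$$

Distinct frequencies $\omega,\omega'$ *collide* under a step $\sigma\ne0$ if $|\sigma(\omega-\omega')/n|_{\mathbb T}<2/B$. For a uniformly random nonzero step, a given pair collides with probability at most $8/B$.

Given samples of $f_v$, one FFT computes
$$Y_{\sigma,\theta}(\alpha)=\sum_aw(a)f_v(\theta+a\sigma)e(-a\alpha)=\sum_\omega v_\omega e(\omega\theta/n)\,\hat w(\omega\sigma/n-\alpha)$$
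at all multiples $\alpha$ of $1/Q$. Let $\alpha_\omega$ be the multiple nearest to $\omega\sigma/n$. We estimate $v_\omega$ by
$$A_{\sigma,\theta}(\omega)=\frac{Y_{\sigma,\theta}(\alpha_\omega)\,e(-\omega\theta/n)}{\hat w(\omega\sigma/n-\alpha_\omega)}=v_\omega+\sum_{\omega'\ne\omega}c_{\omega'}v_{\omega'}e((\omega'-\omega)\theta/n). \tag{2}$$
The weights $c_{\omega'}$ do not depend on $\theta$. They have modulus at most $2$ if $\omega'$ collides with $\omega$, and at most $2\delta$ otherwise.

Let $D=\{0,1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Suppose that $|A_{\sigma,\theta+d}(\omega)-v_\omega|<|v_\omega|/4$ for all $d\in D$. Then the argument of $Y_{\sigma,\theta+d}(\alpha_\omega)/Y_{\sigma,\theta}(\alpha_\omega)$ gives $\omega d/n$ modulo $1$ to within $1/12$. Each doubling of $d$ halves the uncertainty in $\omega/n$, so $\omega$ is found in $O(\log n)$ operations.

Given pairs $(\sigma_i,\theta_i)$, $1\le i\le L$, **Sweep** proceeds as follows.

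1. For each $i$ and each $\alpha$, run this location procedure to propose one frequency.
2. Keep the frequencies proposed for more than $L/2$ indices $i$. There are at most $2Q$ of them.
3. For each kept $\omega$, let $z_\omega$ be the median of the $A_{\sigma_i,\theta_i}(\omega)$, taken separately in real and imaginary parts. Set the other entries of $z$ to zero.

Sweep reads $L|D|$ progressions of length $rB$. Its runtime is $LQ$ up to logarithmic factors.

**Lemma 2** *Suppose more than half of the indices $i$ satisfy $|A_{\sigma_i,\theta_i+d}(\omega)-v_\omega|\le\gamma$ for all $d\in D$. Then $|z_\omega-v_\omega|\le4\gamma$.*

*Proof:* If $\omega$ is kept, the median has error at most $\sqrt2\gamma$. If it is not kept, then $|v_\omega|\le4\gamma$. □

With fresh randomness, Sweep gives the familiar Monte Carlo guarantee.

**Lemma 3** *Let $K_1\le n$ and $\eta'\in(0,1)$. A randomized procedure returns a $K_1$-sparse $z$ with*
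$$\|v-z\|_2\le13\|v_{-K_1}\|_2+\eta'\|v\|_2$$
*with probability at least $0.99$. It uses $K_1\log^{O(1)}(n/\eta')$ time and nonadaptive samples. Each sample point is uniformly distributed on $\mathbb Z_n$.*

*Proof:* Run Sweep with $B=160|D|K_1$, $\delta=\eta'/(23n)$, and $L=O(\log n)$ independent uniform pairs $(\sigma_i,\theta_i)$ with $\sigma_i\neq0$. Keep the $K_1$ largest entries of the result.

Fix $\omega$ and $i$. The probability that $\omega$ collides with the support of $v_{[K_1]}$ is at most $1/20$. For each $d$, the terms of (2) coming from colliding entries of $v_{-K_1}$ have a sum with second moment at most $32\|v_{-K_1}\|_2^2/B$. By Markov's inequality and a union bound over $D$, the index $i$ meets the condition of Lemma 2 with probability at least $3/4$, where
$$\gamma=\|v_{-K_1}\|_2/\sqrt{K_1}+2\delta\|v\|_1.$$
By a Chernoff bound, Lemma 2 applies to all $\omega$ simultaneously with probability at least $0.99$. Lemma 1 then bounds the error by $\|v_{-K_1}\|_2+8\sqrt{2K_1}\,\gamma$, which is at most the claimed bound. □

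## 3 Deterministic Recovery from Few Progressions

### 3.1 Separating Steps

Let $t$ be a multiple of $16$, and set
$$B=64t^2,\qquad\delta=t^{-2},\qquad L=t\lceil\log_2n\rceil. \tag{3}$$
Call $\sigma_1,\dots,\sigma_L$ *$t$-separating* if every set $X\subset\mathbb Z_n$ contains a colliding pair under at most $L|X|/t$ of the steps.

**Lemma 4** *Independent uniform nonzero steps are $t$-separating with probability at least $1-n^{-2}$.*

*Proof:* Only sizes $2\le j=|X|\le t$ matter. A random step creates a collision in $X$ with probability at most $4j^2/B\le j/(16t)$. The probability that at least $Lj/t$ steps do so is at most $(e/16)^{Lj/t}\le n^{-2j}$. Now sum over all $X$. □

For $v\in\mathbb C^n$, let $\nu_i(\omega)$ be the sum of $|v_{\omega'}|$ over the frequencies $\omega'$ that collide with $\omega$ under $\sigma_i$. Let $\nu(\omega)$ be the $\lceil L/4\rceil$-th largest of these $L$ numbers, and put $\nu^*(\omega)=\nu(\omega)+\delta\|v\|_1$. More than $3L/4$ indices have $\nu_i(\omega)\le\nu(\omega)$. For each of them, (2) gives
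$$|A_{\sigma_i,\theta}(\omega)-v_\omega|\le2\nu^*(\omega)\quad\text{for every }\theta. \tag{4}$$

**Lemma 5** *Suppose the steps are $t$-separating. For every $v$, the $j$-th largest value of $\nu$ is at most*
$$\|v\|_1\max\Big(\frac{32}{tj},\frac{512}{t^2}\Big).$$
*Consequently $\|\nu^*_T\|_2\le600\|v\|_1/t$ whenever $|T|\le t^2$.*

*Proof:* By monotonicity we may assume $j\le t/16$. Let $T$ be a set of $j$ frequencies with $\nu\ge\lambda>0$. Form a random set $V$ by including each $\omega'$ independently with probability $1-\exp(-2|v_{\omega'}|/(\lambda j))$. Then $\mathbb E|V|\le2\|v\|_1/(\lambda j)$.

Let $n_i$ count the $\omega\in T$ with $\nu_i(\omega)\ge\lambda$, so that $\sum_in_i\ge jL/4$. We claim that $T\cup V$ contains a collision under $\sigma_i$ with probability at least $n_i/(2j)$. This is clear if $T$ itself contains one. Otherwise any frequency collides with at most two elements of $T$, so the frequencies colliding with $T$ carry $\ell_1$-mass at least $\lambda n_i/2$. The set $V$ contains one of them with probability at least $1-e^{-n_i/j}\ge n_i/(2j)$.

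Average over $i$ and apply the separating property to $T\cup V$:
$$\frac18\le\frac{\mathbb E|T\cup V|}t\le\frac1{16}+\frac{2\|v\|_1}{\lambda jt}.$$
Thus $\lambda\le32\|v\|_1/(tj)$. Summing the squares of these bounds gives the second assertion. □

### 3.2 The Recovery Guarantee

**Theorem 3** *Let $t$ be the least multiple of $16$ above $30000\sqrt K$, and let $t$-separating steps be given. A deterministic algorithm returns, for every $x\in\mathbb C^n$, a $k$-sparse $\mathbf R$ satisfying (1). It reads a fixed set of $O(K^{3/2}\log^3n)$ samples and runs in time $\tilde O(K^{3/2})$.*

*Proof:* Start from $z=0$. In each pass, apply Sweep with all $\theta_i=0$ to $v=x-z$, add the result to $z$ to obtain $u$, and replace $z$ by $u_{[K]}$. The samples of $f_v$ come from evaluating $f_z$ on $L|D|$ progressions, so a pass takes time $\tilde O(K^{3/2})$.

By (4) and Lemma 2, $|u_\omega-x_\omega|\le8\nu^*(\omega)$ for all $\omega$. Lemma 5 gives
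$$\|(u-x)_T\|_2\le\frac{4800\|v\|_1}{t}\le\frac{\|v\|_1}{6\sqrt K}\qquad\text{for }|T|\le2K. \tag{5}$$
Lemma 1 with $q=1$ and the Cauchy–Schwarz inequality now yield
$$\|x-u_{[K]}\|_1\le\|x_{-K}\|_1+\tfrac12\|v\|_1.$$
After $\lceil\log_2(n/\eta)\rceil$ passes we therefore have $\|v\|_1\le2\|x_{-K}\|_1+\eta\|x\|_2$. Make one more pass and output $\mathbf R=u_{[k]}$. By (5) and Lemma 1 with $q=2$, its error is at most $\|x_{-k}\|_2+\|v\|_1/(3\sqrt K)$. This implies (1). □

### 3.3 Fewer Progressions Do Not Suffice

Consider progressions $\{\theta_i+a\sigma_i:|a|\le\ell\}$ with $\ell\ge1$ and $\sigma_i\ne0$. Call them *nearly disjoint* if their extensions to $|a|\le3\ell$ pairwise share at most one point.

**Theorem 4** *Suppose a possibly adaptive, randomized algorithm satisfies (1) for every $x\in\mathbb C^n$ on every run. Suppose that the samples read in some run lie in $L$ nearly disjoint progressions, with $n\ge512L(L+\ell)$. Then $L\ge\sqrt k/(13\epsilon)$.*

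*Proof:* Let $S$ be the union of the progressions. Let $M(s)$ be the number of extended progressions containing $s$, so that $\sum_sM(s)(M(s)-1)\le L^2$.

Define $\phi_i(\theta_i+a\sigma_i)$ to be the value at $a$ of $(2\ell+1)^{-1}\mathbf 1_{[-2\ell,2\ell]}*\mathbf 1_{[-\ell,\ell]}$. Then $\phi_i$ takes values in $[0,1]$, equals $1$ on the $i$-th progression, and vanishes off its extension. By Cauchy–Schwarz and Parseval, its Fourier coefficients have $\ell_1$-norm at most $\sqrt2$.

Let $\Phi=\sum_i\phi_i$, and let $\Psi$ equal $1$ on $S$ and $\Phi$ elsewhere. On $S$ we have $1\le\Phi\le M$, so $\sum_s|\Psi-\Phi|^2\le L^2$. Hence the coefficients of $\Psi-\Phi$ have $\ell_1$-norm at most $L$. Define $v$ by $f_v=1-\Psi$. Then $f_v$ vanishes on $S$, and $\|v\|_1\le4L$. Also
$$\frac1n\sum_s\Psi^2\le\frac1n\sum_sM^2\le\frac{L^2+7L\ell}n\le\frac1{64},$$
so $\|v\|_2\ge7/8$ and $\|v_{-k}\|_2\le1/8$.

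The run is unchanged when its input $x$ is replaced by $x+\gamma v$. Apply (1) to this input, divide by $\gamma$, and let $\gamma\to\infty$. We obtain $(1-\eta)\|v\|_2\le\|v_{-k}\|_2+\epsilon\|v\|_1/\sqrt k$. Therefore $5/16\le4\epsilon L/\sqrt k$. □

Progressions with independent random steps are nearly disjoint with probability $1-O(L^2\ell^2/n)$. For large $n$, the number of progressions in Theorem 3 is thus optimal within this class, up to logarithmic factors. A method that spends time $\Omega(k)$ on each such progression cannot improve the exponent $3/2$. We do not claim a runtime lower bound for general algorithms.

## 4 Las Vegas Recovery from Nearly Linearly Many Samples

### 4.1 Preliminaries: A Fast One-Sided RIP

We use the following case of a theorem in [11]. The matrix need not be unitary.

**Theorem 5 (Haviv, Regev).** *Let $M$ be an $H\times H$ matrix with entries of modulus at most $1$, where $H$ is sufficiently large. Let $\xi>0$ be sufficiently small. For some $q=O(\xi^{-1}\log H\log^2(1/\xi))$, draw row indices $j_1,\dots,j_q$ independently and uniformly. With probability $1-H^{-\Omega(1)}$, every $v$ satisfies*
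$$\frac1q\sum_{l=1}^q|(Mv)_{j_l}|^2\ge\frac1{2H}\|Mv\|_2^2-\xi\|v\|_1^2 .$$

**Theorem 6** *Let $t\le n$ be a sufficiently large multiple of $16$. With probability $1-n^{-\Omega(1)}$, a random construction gives a multiset $S$ of $O(t^2\log^5n)$ points with the following properties.*

*(i) For an absolute constant $C_2\ge1$, all $v\in\mathbb C^n$ and all $\theta\in\mathbb Z_n$,*
$$\|v\|_2\le C_2\Big(\log n\cdot\|f_v\|_{S+\theta}+\frac{\|v\|_1}t\Big). \tag{6}$$

*(ii) If $z$ is $t^2$-sparse, then $f_z$ can be evaluated on $S+\theta$ in time $t^3\log^{O(1)}n$.*

*Proof:* Take $t$-separating steps with parameters (3). Let $S^*$ be the multiset of points $a\sigma_i$ with $1\le i\le L$ and $0\le a<rB$. We will draw $S$ from $S^*$, so (ii) follows by evaluating on $L$ progressions. A shift by $\theta$ changes only the phases of $v$, so it suffices to prove (6) for $\theta=0$.

Let $T=\{\omega:|v_\omega|>4\nu^*(\omega)\}$. By Lemma 5, the $t^2$ largest entries of $v$ outside $T$ have $\ell_2$-norm at most $2400\|v\|_1/t$. The remaining entries outside $T$ have modulus at most $\|v\|_1/t^2$, and hence $\ell_2$-norm at most $\|v\|_1/t$.

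Call $i$ *good* for $\omega\in T$ if $\nu_i(\omega)\le\nu(\omega)$. For a good index, (4) gives $|Y_{\sigma_i,0}(\alpha_\omega)|\ge|v_\omega|/4$. Two frequencies for which $i$ is good cannot have the same $\alpha_\omega$: they would collide, and each of their coefficients would be larger in modulus than the other. Parseval's identity and $w\le1/B$ therefore give
$$\frac34\cdot\frac{\|v_T\|_2^2}{16}\le\frac1L\sum_i\sum_\alpha|Y_{\sigma_i,0}(\alpha)|^2\le16r^2\|f_v\|_{S^*}^2 .$$
Thus $\|v\|_2\le19r\|f_v\|_{S^*}+2401\|v\|_1/t$.

Apply Theorem 5 with $\xi=(rt)^{-2}$ to the Fourier rows indexed by $S^*$. To make the matrix square, repeat each row $n$ times and add zero columns. The resulting sample $S$ satisfies $\|f_v\|_{S^*}\le\sqrt2\,(\|f_v\|_S+\|v\|_1/(rt))$ for all $v$. Since $r=O(\log n)$, this proves (6). □

### 4.2 Preliminaries: Certifying a Large Tail

A small residual on $S$ certifies a good approximation. A large residual is acceptable only if the tail of $x$ is large, and a Las Vegas algorithm must prove that it is. We now obtain lower bounds for the $\ell_1$-norm of a spectrum that are valid for every outcome of the sampling.

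Let $P=\ell^2$ with $2P<n$. Choose $\theta,\sigma,\sigma'$ independently and uniformly in $\mathbb Z_n$, and put
$$\pi(a)=\theta+a_1\sigma+a_2\sigma',\qquad a\in\{0,\dots,\ell-1\}^2.$$
These $P$ points are uniform and pairwise independent. For a function $g$ on $\mathbb Z_n$, define
$$\tilde g(c)=\frac1{4P}\sum_ag(\pi(a))\,e\Big(-\frac{a\cdot c}{2\ell}\Big),\qquad c\in\mathbb Z_{2\ell}^2 .$$
Let $\kappa=(2+\ln n)^2$. For every choice of $\pi$ and every $g=f_u$,
$$\max_a|g(\pi(a))|\le\|\tilde g\|_1\le\kappa\|u\|_1. \tag{7}$$
The left inequality is Fourier inversion. For the right one it suffices to consider a single frequency. Then $\tilde g$ is a product of two Dirichlet kernels, each of $\ell_1$-norm at most $2+\ln\ell$.

For $\lambda>0$, let $u^\lambda$ be obtained from $u$ by reducing every modulus above $\lambda$ to $\lambda$, keeping the phases.

**Lemma 6** *Let $g=f_u$ and $\beta=\|u^\lambda\|_2>0$. Suppose that $\max|g|\le\beta\sqrt P/8$ and $\|u\|_2^2\ln n\le\lambda^2P$. Then, with probability at least $1/2$,*
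$$\|\tilde g\|_1\ge\frac{c_0\,\beta^3}{\lambda\|u\|_2},$$
*where $c_0>0$ is an absolute constant.*

*Proof:* Let $h=f_{u^\lambda}$. The mean of $g\bar h$ over $\mathbb Z_n$ is real and at least $\beta^2$. Its average over the points $\pi(a)$ equals $4\langle\tilde g,\tilde h\rangle$. By pairwise independence, this average has variance at most $\max|g|^2\beta^2/P\le\beta^4/64$. So $|\langle\tilde g,\tilde h\rangle|\ge\beta^2/8$ with probability at least $15/16$. Also $\mathbb E\|\tilde g\|_2^2=\|u\|_2^2/4$.

Next we bound
$$\|\tilde h\|_4^4=\frac1{(4P)^3}\sum_{a,d,d'}h(\pi(a))\,\overline{h(\pi(a+d))}\,\overline{h(\pi(a+d'))}\,h(\pi(a+d+d')),$$
where all four indices lie in the square. There are three kinds of terms.

- Suppose $d,d'$ are linearly independent. Their determinant is nonzero modulo $n$, because $2P<n$. So $\pi(a),\pi(a+d),\pi(a+d')$ are independent, and the term has expectation $\|u^\lambda\|_4^4\le\lambda^2\beta^2$. There are at most $P^3$ such terms.
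- Suppose $d,d'$ are dependent and not both zero, say $d\ne0$. Apply Cauchy–Schwarz to the pairs $(a,a+d)$ and $(a+d',a+d+d')$. By pairwise independence, the expectation has modulus at most $\beta^4$. Both $d$ and $d'$ are multiples of one primitive vector. At most $8j$ primitive vectors have maximum norm $j$, and each has at most $3\ell/j$ admissible multiples. So there are $O(P^2\ln n)$ such terms.
- Suppose $d=d'=0$. The vector $u-u^\lambda$ has at most $\beta^2/\lambda^2$ nonzero entries, and $\beta\le\|u\|_2\le\lambda\sqrt P$. Hence $\max|h|\le\max|g|+(\beta/\lambda)\|u\|_2\le2\lambda P$. Each of these $P$ terms has expectation at most $4\lambda^2P^2\beta^2$.

Since $\beta^2\ln n\le\lambda^2P$, we conclude that $\mathbb E\|\tilde h\|_4^4=O(\lambda^2\beta^2)$.

By Markov's inequality, with probability at least $1/2$ we simultaneously have $|\langle\tilde g,\tilde h\rangle|\ge\beta^2/8$, $\|\tilde g\|_2=O(\|u\|_2)$ and $\|\tilde h\|_4^2=O(\lambda\beta)$. The lemma follows from Hölder's inequality in the form $|\langle\tilde g,\tilde h\rangle|^2\le\|\tilde g\|_1\|\tilde g\|_2\|\tilde h\|_4^2$. □

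### 4.3 Instance Optimal Guarantees

Choose a large constant $C_3$, and then a large constant $C_4$. Set
$$\Lambda=24C_2\log n,\quad\Gamma=C_3\log^2n,\quad K_1=2K\lceil C_4\log^{10}n\rceil,\quad\eta'=\frac{\eta}{280\Lambda\sqrt K}.$$
Let $t$ be the least multiple of $16$ above $8C_2\sqrt{2K_1}$, and take $S$ from Theorem 6. Let $m\ge K_1$ be the number of samples read in lines 1 and 2 below, counted with repetition. Let $P=\ell^2$ be the least square above $m+\Gamma^2K_1\ln n$.

The numbers $t^2$, $m$ and $P$ are all $\tilde O(K)$. If $t>n$ or $2P\ge n$, we simply read all $n$ samples and use an FFT.

---

**Algorithm 1** Certified Sparse Fourier Approximation

Repeat lines 1–4 up to $O(\log n)$ times, with fresh randomness.

1. Compute a $K_1$-sparse $z$ by Lemma 3, with precision $\eta'$. Let $y=z_{[2K]}$, and let $\lambda_0$ be the $2K$-th largest modulus in $z$.
2. Choose $\theta$ uniformly and compute $\tau=\|f-f_z\|_{S+\theta}$.
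3. Choose $\pi$ as in Section 4.2. For $g=f-f_y$, compute $W=\|\tilde g\|_1/\kappa$.
4. If $\Lambda\sqrt K\,\tau\le W+K\lambda_0+\eta\|z\|_2$, **accept**: output $\mathbf R=z_{[k]}$ and stop.

If no trial accepts, use one of two fallbacks.

- (a) Run the algorithm of Theorem 3.
- (b) Among the $z$ with $f_z=f$ on $S$, find one whose $\ell_1$-norm is within a factor $1+\eta/\sqrt n$ of the minimum. Output $z_{[k]}$.

---

**Theorem 7** *Suppose that $S$ satisfies Theorem 6 and, if fallback (a) is used, that the steps required by Theorem 3 are given. Then, for every $x\in\mathbb C^n$ and every outcome of its random choices, Algorithm 1 outputs a $k$-sparse $\mathbf R$ satisfying (1).*

*With fallback (a), the runtime is always $\tilde O(K^{3/2})$, and the expected number of samples is $\tilde O(K)$. With fallback (b), the algorithm always uses $\tilde O(K)$ nonadaptive samples, and the expected runtime is $\tilde O(K^{3/2})$.*

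*Proof:*

**Every output is correct.** Put $v=x-z$ and $\Sigma=(\|x_{-K}\|_1+\eta\|x\|_2)/\sqrt K$. By Lemma 1, it suffices to show $\|v\|_2\le\Sigma/3$.

Suppose a trial accepts. By (7) and Lemma 1,
$$W\le\|x-y\|_1\le\|x_{-K}\|_1+4\sqrt K\|v\|_2 .$$
At least $K$ of the $2K$ largest entries of $z$ lie outside the support of $x_{[K]}$. Hence $K\lambda_0\le\|x_{-K}\|_1+\sqrt K\|v\|_2$. Also $\eta\|z\|_2\le\eta\|x\|_2+\|v\|_2$. The test in line 4 therefore implies $\Lambda\tau\le2\Sigma+6\|v\|_2$.

Since $z$ is $K_1$-sparse, $\|v\|_1\le\|x_{-K}\|_1+\sqrt{2K_1}\|v\|_2$. Substituting both bounds in (6) gives
$$\|v\|_2\le\Big(\frac\Sigma{12}+\frac{\|v\|_2}4\Big)+\Big(\frac\Sigma8+\frac{\|v\|_2}8\Big),$$
that is, $\|v\|_2\le\Sigma/3$.

Fallback (a) is correct by Theorem 3. In fallback (b) we have $\|z\|_1\le\|x\|_1+\eta\|x\|_2$. Splitting the norms along the support of $x_{[K]}$ gives $\|v\|_1\le2\sqrt K(\Sigma+\|v\|_2)$. Since $f_v$ vanishes on $S$, (6) gives $\|v\|_2\le(\Sigma+\|v\|_2)/4$, as required.

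**Each trial accepts with probability at least $1/105$.** The tail of $x$ may be caused by values of $f$ on a set too small to be sampled. We therefore measure the tail after discounting such sets.

Call $x'$ a *modification* if $f_{x'}=f$ outside a set of density at most $1/(100m)$. Let $\Delta$ be the minimum of $\|x'_{-K_1}\|_2$ over all modifications, and let $x'$ attain it. The minimum exists because it is the least of finitely many distances between affine subspaces.

Lines 1 and 2 read $m$ uniformly distributed points. With probability at least $0.99$, they behave exactly as they would on input $x'$. On that input, Lemma 3 applies, and the mean of $\tau^2$ over $\theta$ is $\|x'-z\|_2^2$. So with probability at least $0.97$,
$$\|x'-z\|_2\le13\Delta+\eta'\|x'\|_2\qquad\text{and}\qquad\tau\le10\|x'-z\|_2 .$$
Fix such an outcome of lines 1 and 2.

If $\Delta\le\eta'\|x'\|_2$, then $\|z\|_2\ge\|x'\|_2/2$ and $\tau\le280\eta'\|z\|_2$, so the trial accepts. Otherwise $\Delta>0$, $\|x'-z\|_2\le14\Delta$ and $\tau\le140\Delta$. Put $\lambda_1=140\Lambda\Delta/\sqrt K$. If $\lambda_0\ge\lambda_1$, the trial again accepts. We may therefore assume $\lambda_0<\lambda_1$, and it suffices to show that
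$$\|\tilde g\|_1\ge140\,\Lambda\kappa\sqrt K\,\Delta \tag{8}$$
with probability at least $1/101$.

Let $Z=\{s:|g(s)|>\Delta\sqrt P/8\}$. Suppose first that $Z$ has density at least $1/(100P)$. By the second moment method, some $\pi(a)$ lies in $Z$ with probability at least $1/101$. Then (7) and $P\ge K_1$ give (8).

Now suppose that $Z$ has smaller density. Define $u$ by setting $f_u=0$ on $Z$ and $f_u=g$ elsewhere. With probability at least $0.99$, no $\pi(a)$ lies in $Z$, and then $g$ and $f_u$ have the same transform. Since $P\ge m$, the vector $x''=u+y$ is a modification. As $y$ has at most $K_1/2$ nonzero entries, the minimality of $\Delta$ gives
$$\|u_{-K_1/2}\|_2\ge\Delta. \tag{9}$$
Put $U=\|u\|_2$. We apply Lemma 6 to $u$ in two cases. In both we will have $\beta\ge\Delta$, so its hypothesis on $\max|f_u|$ holds.

*Case 1: $U\le\Gamma\Delta$.* Take $\lambda=\Delta\sqrt{2/K_1}$. Either $K_1/2$ entries of $u$ have modulus at least $\lambda$, or clipping leaves $u_{-K_1/2}$ unchanged. In view of (9), $\beta\ge\Delta$ either way. The choice of $P$ gives $U^2\ln n\le\lambda^2P$. Lemma 6 yields the lower bound
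$$\frac{c_0\,\Delta\sqrt{K_1/2}}{\Gamma}.$$

*Case 2: $U>\Gamma\Delta$.* We may assume $\Gamma\ge28$. Write
$$u=(x'-z)+(z-y)+\zeta,\qquad\zeta=x''-x'.$$
The function $f_\zeta$ is supported on a set of density at most $1/(50m)$. By Cauchy–Schwarz, $\|\zeta\|_\infty\le\|\zeta\|_2/(7\sqrt{K_1})$. Moreover $\|z-y\|_\infty\le\lambda_1$, so $\|\zeta\|_2\le U+14\Delta+\sqrt{K_1}\lambda_1$. It follows that
$$\|(z-y)+\zeta\|_\infty\le\lambda:=2\lambda_1+U/\sqrt{K_1}.$$
The vector $u^\lambda$ is the point nearest to $u$ in the $\ell_\infty$-ball of radius $\lambda$. Hence $\|u-u^\lambda\|_2\le14\Delta\le U/2$, and $\beta\ge U/2\ge\Delta$. Also $U^2\ln n\le\lambda^2K_1\ln n\le\lambda^2P$. Lemma 6 yields the lower bound
$$\frac{c_0U^2}{8\lambda}\ge c_1\Delta\min\Big(\frac{\Gamma^2\sqrt K}\Lambda,\ \sqrt{K_1}\Big),$$
where $c_1>0$ is an absolute constant.

We have $\Lambda=O(\log n)$ and $\kappa=O(\log^2n)$. So both lower bounds exceed the right side of (8) once $C_3$, and then $C_4$, are large enough. In either case (8) holds with probability at least $0.49$. A trial therefore accepts with probability at least $0.97/101>1/105$.

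**Costs.** A trial reads $m+P=\tilde O(K)$ points, chosen independently of $f$. Line 1 takes time $\tilde O(K)$. Line 2 takes time $\tilde O(K^{3/2})$ by Theorem 6. Line 3 evaluates $f_y$ on $\ell=\tilde O(\sqrt K)$ progressions and performs one FFT, which also takes time $\tilde O(K^{3/2})$.

For any fixed $C$, a suitable $O(\log n)$ number of trials makes the probability of reaching the fallback at most $n^{-C}$. Fallback (a) takes $\tilde O(K^{3/2})$ time and samples. Fallback (b) reads only $S$, and takes time $n^{O(1)}\log(1/\eta)$ by the ellipsoid method [9]. The stated bounds follow. □

For the compressible signals of Theorem 2, the right side of (1) is $O_\rho(bk^{1/2-\rho})+\eta\|x\|_2$. Theorem 7 thus recovers that error bound, with $\eta$ now a relative precision, in subquadratic time and without knowing $b$ or $\rho$.

## 5 Conclusion

Given a valid fixed design, the instance optimal bound (1) can be guaranteed with no probability of failure from $\tilde O(k/\epsilon^2)$ nonadaptive samples, in expected time $\tilde O(k^{3/2}/\epsilon^3)$. If $\tilde O(k^{3/2}/\epsilon^3)$ samples are allowed, the same runtime is achieved deterministically.

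Several limitations remain. Like the RIP matrix in [18], our design is obtained by a random construction that we cannot check efficiently. The logarithmic factors in Theorem 7 are much larger than those in Theorem 2, and we have not studied rounding errors or implemented the algorithms. Finally, we do not reach the nearly linear runtime asked for in [18]. Theorem 4 shows that reaching it will require either a different kind of sample set or a way to share work between many progressions.
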